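\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^f}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\Nstar}{\mathbf{N}_*}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title[On the Vanishing Principal Minors Forced by \texorpdfstring{${\lowercase{m}}(A)$}{m(A)}]{On the Vanishing Principal Minors Forced by \texorpdfstring{${\lowercase{m}}(A)$}{m(A)}: Joined Digraphs, Circulant Constructions, and the Sharp Order of Growth}

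\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a real square matrix $A$ with a negative principal minor, let $m(A)$ be the least order of a negative principal minor in any principal pivot transform of $A$. Cao introduced this invariant for putative counterexamples to Stone's conjecture, which have since been shown not to exist. The invariant makes sense for every matrix outside $\Pzero$, and we ask how many principal minors it forces to vanish.

We prove that, for each fixed $m \ge 2$, the least number of vanishing principal minors of a real $n \times n$ matrix with $m(A) = m$ has order of magnitude $n\,2^{(m-2)n/(m-1)}$. We find the minimum exactly for $m = 2$, for $m = 3$, and for $m > 2n/3$, where it equals $2^n - 3^{n-m} - 1$. For $m \ge 3$ the same statements hold among fully semimonotone matrices, and every signed Hamiltonian cycle in Cao's canonical form occurs in a matrix of this optimal order of degeneracy. The lower bound rests on a degree inequality of Caccetta--H\"aggkvist type for digraphs in which any two disjoint cycles are joined by arcs in both directions.
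\end{abstract}

\maketitle

\section{Introduction}

Given $A \in \R^{n \times n}$ and $q \in \R^n$, the \emph{linear complementarity problem} is to find $z \ge 0$ with $w = Az + q \ge 0$ and $z^T w = 0$. The vectors $q$ for which this can be done form a union of $2^n$ complementary cones, indexed by the sets $\alpha \subseteq \{1, \dots, n\}$. The cone of $\alpha$ is degenerate exactly when $\det A_{\alpha\alpha} = 0$, and otherwise the sign of this minor is its orientation. Throughout, $\det A_{\emptyset\emptyset} = 1$.

If $\det A_{\beta\beta} \neq 0$, solving $w = Az$ for $z_\beta$ and the components of $w$ outside $\beta$ gives the \emph{principal pivot transform} (PPT) $A^\beta$. Its principal minors are
\begin{equation}\label{eq:tucker}
  \det (A^\beta)_{\gamma\gamma} = \frac{\det A_{\beta \triangle \gamma,\, \beta \triangle \gamma}}{\det A_{\beta\beta}};
\end{equation}
see \cite{CPS2009} for this and for general background. We use the following classes:
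\begin{itemize}
  \item $A \in \Pzero$ if no principal minor of $A$ is negative;
  \item $A \in \Nstar$ if no nonempty principal minor is positive and at least one is negative;
  \item $A \in \Ezero$ if no nonzero $z \ge 0$ has $(Az)_i < 0$ at every $i$ with $z_i > 0$;
  \item $A \in \Ezerof$ (\emph{fully semimonotone}) if all PPTs of $A$ lie in $\Ezero$;
  \item $A \in \Qzero$ if the union of the complementary cones is convex.
\end{itemize}

Stone \cite{Stone1981} conjectured that $\Ezerof \cap \Qzero \subseteq \Pzero$, and Murthy and Parthasarathy \cite{MP1995} settled the orders $n \le 4$. Following work of Ghosh \cite{Ghosh2026} on minimal negative minors, Cao \cite{Cao2026} reached $n \le 6$ by studying the \emph{PPT-minimal negative minor order} $m(A)$, the least order of a negative principal minor in any PPT of $A$. In Cao's canonical form for a counterexample, a submatrix attaining $m = m(A)$ is a \emph{signed Hamiltonian $m$-cycle}: its only nonzero entries are $B_{i,i+1} = s_i \in \{+1, -1\}$ for $i \in \Z_m$, and the number $k_+$ of entries $+1$ is even and at least $2$. Miri and Effati \cite{ME2026} have since proved the conjecture in all orders.

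The invariant $m(A)$ survives this development, since it is defined for every $A \notin \Pzero$. By \eqref{eq:tucker},
\begin{equation}\label{eq:gap}
  m(A) = \min\bigl\{ |\alpha \triangle \beta| : \det A_{\alpha\alpha} \det A_{\beta\beta} < 0 \bigr\}.
\end{equation}
Thus $m(A)$ is the Hamming distance between the two orientations. When $m(A) \ge 2$ they must be separated by degenerate cones, and we ask how many are needed.

\medskip
\noindent\textbf{Question.} \emph{How few principal minors can vanish in an $n \times n$ matrix with $m(A) = m$?}
\medskip

We have not found this question in the literature. The closest statements are in \cite{Cao2026}. There the cycle contributes $2^m - 2$ vanishing minors, and for $m \ge 4$ the proof of the support restriction finds $m(m-3)$ more for each index outside the cycle. For fixed $m$ this count is linear in $n$. The true minimum turns out to be linear for $m = 2$ and exponential for every $m \ge 3$.

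\subsection{Main Results}

Let $\zeta(A)$ be the number of sets $\alpha$ with $\det A_{\alpha\alpha} = 0$, and for $n \ge m \ge 2$ put
\[
  \zeta(n, m) := \min\bigl\{ \zeta(A) : A \in \R^{n \times n} \setminus \Pzero, \ m(A) = m \bigr\}.
\]
The digraph $G(A)$ has an arc $i \to j$ when $A_{ij} \neq 0$. Paths and cycles are directed, and a loop is a cycle of length $1$. We write $d^+(v)$ and $d^-(v)$ for out- and in-degrees. Call a digraph \emph{joined} if any two vertex-disjoint cycles have arcs between them in both directions. Equivalently, whenever $U$ and $W$ are disjoint vertex sets with no arc from $U$ to $W$, one of them induces an acyclic digraph.

The first step turns the question into one about joined digraphs.

\begin{theorem}[Reduction to Nonpositive Minors]\label{thm:reduction}
Let $A \notin \Pzero$ have order $n$. Some PPT of $A$ has a principal submatrix $N \in \Nstar$, of order $d$ say, such that
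\[
  m(A) \le m(N) \le d \le n, \qquad 2^{-d} \zeta(N) \le 2^{-n} \zeta(A).
\]
For every $N \in \Nstar$, the digraph $G(N)$ is joined and has girth $m(N)$.
\end{theorem}

The second step shows that a joined digraph without short cycles has either many small neighborhoods or a few much smaller ones.

\begin{theorem}[Degrees in Joined Digraphs]\label{thm:digraph}
For every $k \ge 2$ there is $b_k > 0$ such that every joined digraph on $n$ vertices with no cycle of length at most $k$ satisfies
\[
  \min_v \min\{d^+(v), d^-(v)\} \le \frac{n-1}{k},
  \qquad
  \sum_v \bigl(2^{-d^+(v)} + 2^{-d^-(v)}\bigr) \ge b_k \, n \, 2^{-n/k}.
\]
\end{theorem}

Together with a matching construction, these results answer the question up to a factor depending only on $m$, and exactly at both ends of the range of $m$.

\begin{theorem}[Order of Growth]\label{thm:order}
For every $m \ge 2$ there is $c_m > 0$ such that, for all $n \ge m$ and with $r = \lfloor (n-1)/(m-1) \rfloor$,
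\[
  \max\{1, c_m n\} \, 2^{n-1-r} \le \zeta(n, m) \le n \, 2^{n-1-r}.
\]
In particular, $\zeta(n, m) = \Theta\bigl(n \, 2^{(m-2)n/(m-1)}\bigr)$ for fixed $m$. The lower bound holds for $\zeta(A)$ whenever $A \notin \Pzero$ has order $n$ and $m(A) \ge m$.
\end{theorem}

\begin{theorem}[Exact Values]\label{thm:exact}
Let $n \ge m \ge 2$. Then
\[
  \zeta(n, m) =
  \begin{cases}
    n & \text{if } m = 2, \\[2pt]
    \frac{n}{2}\bigl(2^{\lfloor (n-1)/2 \rfloor} + 2^{\lceil (n-1)/2 \rceil}\bigr) & \text{if } m = 3, \\[2pt]
    2^n - 3^{n-m} - 1 & \text{if } m > 2n/3.
  \end{cases}
\]
\end{theorem}

\begin{theorem}[Fully Semimonotone Examples with a Prescribed Cycle]\label{thm:semimonotone}
Let $n \ge m \ge 3$, let $r$ be as in Theorem~\ref{thm:order}, and let $B$ be a signed Hamiltonian $m$-cycle with $k_+ \ge 2$ even. There is $A \in \Ezerof \setminus \Pzero$ of order $n$ that contains $B$ as a principal submatrix and satisfies $m(A) = m$ and $\zeta(A) \le n \, 2^{n-1-r}$. If $m = 3$ or $m > 2n/3$, it also satisfies $\zeta(A) = \zeta(n, m)$.
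\end{theorem}

\begin{corollary}[Small Minors Decide Membership in $\Pzero$]\label{cor:test}
Let $A$ have order $n > k \ge 1$, and suppose that no PPT of $A$ has a negative principal minor of order at most $k$. If
\[
  \zeta(A) < \max\{1, c_{k+1} n\} \, 2^{n - 1 - \lfloor (n-1)/k \rfloor},
\]
then $A \in \Pzero$. This threshold is best possible up to a factor depending only on $k$.
\end{corollary}

\begin{proof}
If $A \notin \Pzero$, then $m(A) \ge k + 1$. Both assertions now follow from Theorem~\ref{thm:order}.
\end{proof}

The exponent in Theorem~\ref{thm:order} comes from the Caccetta--H\"aggkvist conjecture \cite{CH1978}, which predicts a vertex of out-degree at most $(n-1)/k$ in every digraph with no cycle of length at most $k$. General bounds of Chv\'atal--Szemer\'edi type \cite{CS1983} (see \cite{Bip2026} for recent ones) lose an additive constant in $k$, and would therefore give a smaller exponent. The signs of the minors supply the extra property of being joined, and our results are unconditional. The factor $n$ needs the second inequality of Theorem~\ref{thm:digraph}, which takes most of the work. The use of connectivity to bound girth goes back to Hamidoune \cite{Ham1981}, and our examples are built on the circulant digraphs of Behzad, Chartrand, and Wall \cite{BCW1970}.

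\section{Preliminaries and Reduction to Nonpositive Minors}

Besides the theorems of Menger and Perron--Frobenius, we use two published results. The first is the edge-isoperimetric inequality for the cube.

\begin{proposition}[{\cite{Harper1964,Hart1976}}]\label{prop:iso}
A nonempty set $\mathcal{Z}$ of vertices of the $n$-cube is joined to its complement by at least $|\mathcal{Z}| \log_2(2^n/|\mathcal{Z}|)$ edges.
\end{proposition}

The second is needed only for the case $m > 2n/3$.

\begin{proposition}[{Kosaraju \cite{Kos1977}}]\label{prop:kosaraju}
If every three cycles of a digraph have a common vertex, then all its cycles have a common vertex.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
View index sets as vertices of the $n$-cube, labeled by the signs of their minors. Call a face of the cube \emph{mixed} if it contains a positive and a negative vertex; the whole cube is mixed. Among the mixed faces with the largest proportion of nonzero vertices, choose one of least dimension, $Q$. Let $X$ and $Y$ be its sets of positive and negative vertices.

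Suppose $|X|, |Y| \ge 2$. We claim that two mixed facets of $Q$ cover $X \cup Y$. If some coordinate is nonconstant on both $X$ and $Y$, take the two facets obtained by fixing it. Otherwise, choose a coordinate $i$ that is nonconstant on $X$. It is constant on $Y$, and fixing it at that value gives a mixed facet containing $Y$. In the same way there is a mixed facet containing $X$. This proves the claim. One of the two facets contains at least half of $X \cup Y$, contrary to the choice of $Q$.

Hence one of $X, Y$ is a single vertex $\beta$. Let $\gamma$ be the set of free coordinates of $Q$, and put $N = (A^\beta)_{\gamma\gamma}$ and $d = |\gamma|$. By \eqref{eq:tucker}, the principal minors of $N$ are the minors of $A$ on $Q$ divided by $\det A_{\beta\beta}$. So $N \in \Nstar$, and $m(N) \ge m(A)$ by \eqref{eq:gap}. The inequality for $\zeta$ holds by the choice of $Q$.

Now let $N \in \Nstar$ be arbitrary. By \eqref{eq:gap}, $m(N)$ is the least size of a nonempty set with nonzero minor, and any such set contains a cycle of $G(N)$. Conversely, suppose a set $U$ contains a cycle, and take a shortest one in $U$. There are no further arcs among its vertices, so its minor is nonzero and hence negative. Thus the girth is $m(N)$. Finally, suppose disjoint sets $U$ and $W$ both contain cycles and no arc goes from $U$ to $W$. Choose $\eta \subseteq U$ and $\eta' \subseteq W$ with negative minors. The submatrix on $\eta \cup \eta'$ is block triangular and has positive determinant, a contradiction.
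\end{proof}

\section{Frames, Rails, and Frame Counting in Joined Digraphs}

In this section $G$ is a joined digraph on a set $V$ of $n$ vertices, with no cycle of length at most $k$, where $k \ge 2$. Thus $G$ has no closed walk of length between $1$ and $k$. Let $\Gamma^+(v)$ and $\Gamma^-(v)$ be the out- and in-neighborhoods of $v$, let $\delta$ be the least of all out- and in-degrees, and put
\[
  R_\ell^+(v) = \{x : \dist(v, x) \le \ell\}, \qquad R_\ell^-(v) = \{x : \dist(x, v) \le \ell\}.
\]
A \emph{sink} of a set $U$ is a vertex of $U$ with no out-neighbor in $U$, and a \emph{source} is defined dually.

A \emph{frame} at $v$ with \emph{split} $a \in \{1, \dots, k-1\}$ is a sequence of sets $C_1, \dots, C_k$ for which there are vertices $u_1, \dots, u_k$ such that
\begin{itemize}
  \item for $i \le a$: $C_i = \Gamma^+(u_i)$, $\dist(v, u_i) \le i - 1$, and $\dist(v, x) = i$ for all $x \in C_i$;
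  \item for $i > a$: $C_i = \Gamma^-(u_i)$, $\dist(u_i, v) \le k - i$, and $\dist(x, v) = k + 1 - i$ for all $x \in C_i$.
\end{itemize}
In particular $u_1 = u_k = v$, so $C_1 = \Gamma^+(v)$ and $C_k = \Gamma^-(v)$. Reversing all arcs preserves our hypotheses and turns $C_k, \dots, C_1$ into a frame with split $k - a$. We call this \emph{duality}.

\begin{lemma}[Existence of Frames]\label{lem:frame}
Every vertex $v$ has a frame, and its members are pairwise disjoint subsets of $V \setminus \{v\}$. Consequently $k\delta \le n - 1$.
\end{lemma}

\begin{proof}
For $\ell \le k - 1$, the vertex $v$ is a source of $R_\ell^+(v)$ and a sink of $R_\ell^-(v)$, so cycles inside these sets avoid $v$. Let $a \in \{1, \dots, k-1\}$ be largest such that $R_{a-1}^+(v)$ is acyclic. We claim that $R_{k-a-1}^-(v)$ is acyclic. This is clear if $a = k - 1$. Otherwise $U = R_a^+(v) \setminus \{v\}$ contains a cycle. The set $W = R_{k-a-1}^-(v) \setminus \{v\}$ is disjoint from $U$ and receives no arc from $U$, since otherwise there would be a closed walk of length at most $k$ through $v$. As $G$ is joined, the claim follows.

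For $i \le a$, take $u_i$ to be a sink of $R_{i-1}^+(v)$; its out-neighbors are then at distance exactly $i$ from $v$. For $i > a$, take $u_i$ to be a source of $R_{k-i}^-(v)$. This gives a frame. Two members on the same side of the split are disjoint by the distance conditions. A vertex of $C_i \cap C_\ell$ with $i \le a < \ell$ would lie on a closed walk of length $i + k + 1 - \ell \le k$.
\end{proof}

Fix a frame $C_1(v), \dots, C_k(v)$ at each vertex, and put
\[
  \tau := n - k\delta \ge 1.
\]
Each member of a frame has between $\delta$ and $\delta + \tau$ vertices, and each frame misses at most $\tau$ vertices. We write $X \lesssim Y$ if $|X \setminus Y| = O(\tau)$, and $X \approx Y$ if $|X \triangle Y| = O(\tau)$. Implied constants depend only on $k$ and on the implied constant in any hypothesis of this form. Each estimate is used a bounded number of times, so in the end they depend only on $k$.

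For the next three lemmas we assume
\begin{equation}\label{eq:tight}
  k \ge 3 \qquad \text{and} \qquad \tau \le \varepsilon_k n,
\end{equation}
where $\varepsilon_k > 0$ is so small that every quantity $O(\tau)$ in the proof of Lemma~\ref{lem:twins} is less than $\delta = (n - \tau)/k$.

\begin{lemma}[Rails and Rotation]\label{lem:rotation}
Let $v, x \in V$ and $1 \le i \le k$.
\begin{enumerate}
  \item For $1 \le \ell \le k$ we have $R_\ell^+(v) \approx C_1(v) \cup \dots \cup C_\ell(v)$ and $R_\ell^-(v) \approx C_{k+1-\ell}(v) \cup \dots \cup C_k(v)$.
  \item If $\Gamma^+(x) \approx C_i(v)$, then $C_\ell(x) \approx C_{i+\ell-1}(v)$ for $1 \le \ell \le k + 1 - i$.
  \item If $\Gamma^-(x) \approx C_i(v)$, then $C_{k+1-\ell}(x) \approx C_{i+1-\ell}(v)$ for $1 \le \ell \le i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $G - v$ contains $\delta$ vertex-disjoint paths from $\Gamma^+(v)$ to $\Gamma^-(v)$. If not, Menger's theorem gives a set $T \subseteq V \setminus \{v\}$ with $|T| < \delta$ that meets all such paths. In $G - v - T$, let $U$ be the set of vertices reachable from $\Gamma^+(v) \setminus T$, and let $W$ be the set of vertices from which $\Gamma^-(v) \setminus T$ is reachable. These sets are nonempty and disjoint, and no arc goes from $U$ to $W$. Since $U$ avoids $\Gamma^-(v)$, all out-neighbors in $G$ of vertices of $U$ lie in $U \cup T$. As $|T| < \delta$, the set $U$ has no sink, so it contains a cycle. Dually, so does $W$. This is impossible in a joined digraph.

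Each of the $\delta$ paths forms a cycle with $v$, so it has at least $k$ vertices. Hence at most $\tau$ of them have more than $k$ vertices. Call the others the \emph{rails} of $v$, and let $\Lambda_i$ be the set of their $i$th vertices. The rails miss at most $n - k(\delta - \tau) = (k+1)\tau$ vertices.

(1) For $y \in \Lambda_i$ we have $\dist(v, y) = i$ and $\dist(y, v) = k + 1 - i$, because the rail gives these upper bounds and the two distances sum to at least $k + 1$. So $\Lambda_i$ is disjoint from $C_\ell(v)$ for $\ell \neq i$. Since the rails and the frame each miss $O(\tau)$ vertices, $\Lambda_i \approx C_i(v)$, and (1) follows.

(2) All but $O(\tau)$ rails of $v$ have their $i$th vertex in $\Gamma^+(x)$. Following these rails gives
\[
  C_i(v) \cup \dots \cup C_{i+\ell-1}(v) \lesssim R_\ell^+(x) \approx C_1(x) \cup \dots \cup C_\ell(x).
\]
Both unions have $\ell\delta + O(\tau)$ vertices, so they differ in $O(\tau)$ vertices. Taking differences for consecutive values of $\ell$ gives (2). Statement (3) is its dual.
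\end{proof}

The error $\tau$ is set by the smallest neighborhood in all of $G$, and is too coarse for counting. The next lemma extracts conclusions that contain no error term.

\begin{lemma}[Frames with a Common Member]\label{lem:twins}
Suppose the frames $C_i = C_i(v)$ and $C_i' = C_i(v')$ have the same split $a$, and $C_j = C_j'$ for some $j$. Then:
\begin{enumerate}
  \item $v' \notin C_i$ for $2 \le i \le k - 1$;
  \item $C_i \cap C_\ell' = \emptyset$ whenever $\ell \ge i + 2$ and $(i, \ell) \neq (1, k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i$ and $u_i'$ be the vertices defining the two frames. We first show that
\begin{equation}\label{eq:close}
  C_i \approx C_i' \qquad (1 \le i \le k).
\end{equation}
By duality we may assume $j \le a$, so that $C_j = C_j' = \Gamma^+(u_j)$. Lemma~\ref{lem:rotation}(2), applied to each frame with $x = u_j$, gives $C_k \approx C_{k+1-j}(u_j) \approx C_k' = \Gamma^-(v')$. Lemma~\ref{lem:rotation}(3) with $x = v'$ and $i = k$ now gives \eqref{eq:close}.

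Next we show that
\begin{equation}\label{eq:reach}
  \dist(v', u_i) \le i \quad (2 \le i \le a), \qquad
  \dist(u_i, v') \le k + 1 - i \quad (a < i \le k - 1).
\end{equation}
Let $2 \le i \le a$. By Lemma~\ref{lem:rotation}, $R_{k+1-i}^+(u_i) \approx C_i \cup \dots \cup C_k$. Since $k + 1 - i \le k - 1$, the set $R_{k+1-i}^+(u_i)$ contains no in-neighbor of $u_i$. Therefore
\[
  \Gamma^-(u_i) \lesssim C_1 \cup \dots \cup C_{i-1} \approx R_{i-1}^+(v').
\]
As $d^-(u_i) \ge \delta$, some in-neighbor of $u_i$ lies in $R_{i-1}^+(v')$. This proves the first half of \eqref{eq:reach}, and the second is dual. By symmetry, \eqref{eq:reach} also holds with the two frames exchanged.

(1) If $v' \in C_i$, then \eqref{eq:reach} gives a closed walk through $v'$ and $u_i$. Its length is at most $i + 1$ if $i \le a$, and at most $k + 2 - i$ if $i > a$. Both bounds are at most $k$.

(2) Suppose $x \in C_i \cap C_\ell'$.
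\begin{itemize}
  \item If $\ell \le a$, then $\Gamma^+(x)$ lies in both $R_2^+(u_i) \approx C_i \cup C_{i+1}$ and $R_2^+(u_\ell') \approx C_\ell \cup C_{\ell+1}$. These two unions are disjoint, so $d^+(x) = O(\tau)$, contrary to $d^+(x) \ge \delta$. The case $i > a$ is dual.
  \item If $i \le a < \ell \le k - 1$, then $u_i \to x \to u_\ell'$. Also $\dist(u_\ell', v) \le k + 1 - \ell$ and $\dist(v, u_i) \le i - 1$. This gives a closed walk of length at most $k + 2 + i - \ell \le k$.
  \item If $i \le a$ and $\ell = k$, then $2 \le i \le k - 2$ and $u_i \to x \to v'$. By \eqref{eq:reach} there is a closed walk of length at most $i + 2 \le k$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Frame Counting]\label{lem:count}
Fix $a$, $j$, and a set $C \subseteq V$ with $\sigma := n - k|C| > 0$. Let $F$ be the set of vertices $v$ whose frame has split $a$ and has $C_j(v) = C$ as a member of least size. Then $|F| \le 5\sigma$.
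\end{lemma}

\begin{proof}
The frame of any $v \in F$ misses at most $\sigma$ vertices. By Lemma~\ref{lem:twins}(1), it follows that
\begin{equation}\label{eq:adjacent}
  \bigl|F \setminus \bigl(\Gamma^+(v) \cup \Gamma^-(v)\bigr)\bigr| \le \sigma \qquad (v \in F).
\end{equation}
If $F$ spans no arc, then $|F| \le \sigma$. This covers $j = 1$ and $j = k$, since vertices with equal out-neighborhoods, or equal in-neighborhoods, are nonadjacent.

So assume $2 \le j \le k - 1$, and let $v \to v'$ be an arc in $F$. With the notation of Lemma~\ref{lem:twins}, put $P = C_1 \cup \dots \cup C_{j-1}$ and $P' = C_1' \cup \dots \cup C_{j-1}'$. The set $P'$ avoids $C_j = C_j'$. It also avoids $C_{j+1}, \dots, C_k$. Indeed, Lemma~\ref{lem:twins}(2) with the frames exchanged leaves only $C_1' \cap C_k = \Gamma^+(v') \cap \Gamma^-(v)$, which is empty because $G$ has no $3$-cycle. Hence
\[
  |P \cup P'| \le n - (k + 1 - j)|C| = (j-1)|C| + \sigma \le |P'| + \sigma.
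\]
Since $\Gamma^+(v) \cap \Gamma^-(v') = C_1 \cap C_k' \subseteq P \setminus P'$, we obtain
\begin{equation}\label{eq:between}
  |\Gamma^+(v) \cap \Gamma^-(v')| \le \sigma.
\end{equation}

Let $e > 0$ be the number of arcs in $F$, and count the triples of pairwise adjacent vertices of $F$. By \eqref{eq:adjacent}, each arc lies in at least $|F| - 2\sigma$ of them. Each triple is transitive, so it consists of an arc $v \to v'$ and a vertex of $\Gamma^+(v) \cap \Gamma^-(v')$. By \eqref{eq:between}, $e(|F| - 2\sigma)/3 \le e\sigma$, and so $|F| \le 5\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digraph}]
The first inequality is in Lemma~\ref{lem:frame}. Let $\Sigma$ be the sum in the second. If $k = 2$, every vertex has in-degree or out-degree below $n/2$, so $\Sigma \ge n \, 2^{-n/2}$. Let $k \ge 3$. If $\tau > \varepsilon_k n$, then the inequality $2^t \ge t$ gives
\[
  \Sigma \ge 2^{-\delta} = 2^{\tau/k} \, 2^{-n/k} \ge \frac{\varepsilon_k}{k} \, n \, 2^{-n/k}.
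\]
Otherwise \eqref{eq:tight} holds. Assign to each vertex a triple $(a, j, C)$, where $a$ is the split of its frame and $C = C_j(v)$ is a member of least size. Then $C$ belongs to the family $\mathcal{C}$ of out- and in-neighborhoods with fewer than $n/k$ vertices. By Lemma~\ref{lem:count},
\[
  n \le 5k^2 \sum_{C \in \mathcal{C}} (n - k|C|) \le 5k^3 \sum_{C \in \mathcal{C}} 2^{n/k - |C|} \le 5k^3 \, 2^{n/k} \, \Sigma. \qedhere
\]
\end{proof}

\section{Circulant Constructions and the Value of \texorpdfstring{$\zeta(n,m)$}{zeta(n,m)}}

We first pass from degrees to minors. An index set may have many sinks, so the overcounting has to be controlled.

\begin{lemma}[From Degrees to Minors]\label{lem:nullity}
For every $k \ge 2$ there is $b_k' > 0$ such that every $N \in \Nstar$ of order $d$ with $m(N) > k$ satisfies
\[
  2^{-d} \zeta(N) \ge \max\bigl\{ 2^{-1 - \lfloor (d-1)/k \rfloor}, \ b_k' \, d \, 2^{-d/k} \bigr\}.
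\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:reduction}, Theorem~\ref{thm:digraph} applies to $G(N)$. A sink of $\alpha$ gives a zero row of $N_{\alpha\alpha}$, and a source gives a zero column. A vertex $v$ is a sink of $2^{d-1-d^+(v)}$ sets and a source of $2^{d-1-d^-(v)}$ sets. A vertex of least degree gives the first bound.

Let $\nu(\alpha)$ be the nullity of $N_{\alpha\alpha}$, and let $\mathcal{Z}_t = \{\alpha : \nu(\alpha) \ge t\}$, so that $|\mathcal{Z}_1| = \zeta(N)$. The nullity is at least the number of sinks and at least the number of sources. Therefore
\begin{equation}\label{eq:nullity}
  \sum_{t \ge 1} |\mathcal{Z}_t| = \sum_\alpha \nu(\alpha) \ge 2^{d-2} \sum_v \bigl(2^{-d^+(v)} + 2^{-d^-(v)}\bigr) \ge \frac{b_k}{4} \, d \, 2^{d - d/k}.
\end{equation}
If $2^{-d}\zeta(N) > 2^{-d/(2k)}$ we are done, since $2^{d/(2k)} \ge d/(2k)$. Otherwise Proposition~\ref{prop:iso} shows that at least $|\mathcal{Z}_t| \, d/(2k)$ edges of the $d$-cube leave $\mathcal{Z}_t$. Adding an index to $\alpha$ raises the rank by $0$, $1$, or $2$, so it changes $\nu$ by at most one. For $t \ge 2$ these edges therefore end in $\mathcal{Z}_{t-1} \setminus \mathcal{Z}_t$, and each vertex lies on $d$ edges. Hence $|\mathcal{Z}_t| \le 2k(|\mathcal{Z}_{t-1}| - |\mathcal{Z}_t|)$. Summing over $t \ge 2$ bounds the left side of \eqref{eq:nullity} by $(2k+1)\zeta(N)$, which gives the second bound.
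\end{proof}

We turn to the examples. Let $k, r \ge 1$ and $n \ge kr + 1$, and let
\[
  \pi : \{1, \dots, n\} \to \{0, 1, \dots, kr\}
\]
be a nondecreasing surjection. The digraph $G_\pi$ has an arc $i \to j$ if $\pi(j) - \pi(i) \in \{1, \dots, r\}$ modulo $kr + 1$, or if $\pi(i) = \pi(j)$ and $i < j$. It arises from a circulant of \cite{BCW1970} by replacing vertices with transitive tournaments. For $\epsilon > 0$ define
\[
  (N_\pi)_{ij} =
  \begin{cases}
    -1 & \text{if } i \to j \text{ and } i < j, \\
    -\epsilon & \text{if } i \to j \text{ and } i > j, \\
    0 & \text{otherwise}.
  \end{cases}
\]

\begin{lemma}[Weighted Circulants]\label{lem:circulant}
For all sufficiently small $\epsilon > 0$ we have $N_\pi \in \Nstar$ and $m(N_\pi) = k + 1$, and a principal minor of $N_\pi$ vanishes exactly when its index set has a sink in $G_\pi$. Moreover, every cycle of $G_\pi$ meets each of the sets
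\[
  V_\ell = \{i : (\ell - 1)r < \pi(i) \le \ell r\}, \qquad 1 \le \ell \le k.
\]
\end{lemma}

\begin{proof}
A set with a sink has minor zero. Suppose a nonempty set $\alpha = \{i_1 < \dots < i_t\}$ has no sink. The out-neighbors of each vertex form an interval immediately following it in the cyclic order, so $i_1 \to i_2 \to \dots \to i_t \to i_1$ is a cycle. Every cycle uses a descending arc, and this cycle is the only permutation of $\alpha$ without fixed points that uses exactly one. Hence
\[
  \det (N_\pi)_{\alpha\alpha} = (-1)^{t-1}(-1)^t \epsilon + O(\epsilon^2) = -\epsilon + O(\epsilon^2),
\]
which is negative for small $\epsilon$.

The fibers of $\pi$ are acyclic, so the image of any cycle goes at least once around $\Z_{kr+1}$, in steps of length at most $r$. It therefore has at least $k + 1$ steps and cannot skip $r$ consecutive residues. Conversely, any vertices $x_\ell \in \pi^{-1}(\ell r)$, $0 \le \ell \le k$, form a cycle of length $k + 1$. Thus $N_\pi \in \Nstar$, and $m(N_\pi) = k + 1$ by Theorem~\ref{thm:reduction}.
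\end{proof}

Given $n \ge m \ge 2$, take $k = m - 1$ and $r = \lfloor (n-1)/k \rfloor$. Since $0 \le n - (kr + 1) < k$, we can choose $\pi$ with all fibers of size $1$ or $2$. Write $N_{n,m}$ for the resulting matrix $N_\pi$, with $\epsilon$ small.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $A$ have order $n$ and $m(A) \ge m$, and take $N$ and $d$ from Theorem~\ref{thm:reduction}, so that $m \le d \le n$.

\medskip
\noindent\textbf{Case $m = 2$.}
The diagonal of $N$ vanishes, so $2^{-n}\zeta(A) \ge d \, 2^{-d} \ge n \, 2^{-n}$. The digraph of $N_{n,2}$ is complete, so only the $n$ singletons have a sink.

\medskip
\noindent\textbf{Case $m = 3$.}
Let $g(n)$ be the asserted value. The digraph $G(N)$ has no loops or $2$-cycles, so it extends to a tournament $T$. A set with a sink in $T$ has minor zero, and that sink is unique. The in-degrees of $T$ are integers with mean $(d-1)/2$, so convexity gives
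\[
  \zeta(N) \ge \sum_v 2^{d_T^-(v)} \ge g(d).
\]
The ratio $g(t+1)/g(t)$ equals $3(t+1)/(2t)$ for odd $t$ and $4(t+1)/(3t)$ for even $t$. It is at most $2$ for $t \ge 3$, and hence $\zeta(A) \ge 2^{n-d} g(d) \ge g(n)$. The digraph of $N_{n,3}$ is a regular tournament with at most one vertex doubled. Its in-degrees differ by at most one, so $\zeta(N_{n,3}) = g(n)$.

\medskip
\noindent\textbf{Case $m > 2n/3$.}
Here we count cycles in a digraph of large girth, a problem studied by Allender \cite{All1985}; no novelty is claimed for this digraph estimate. Each cycle of $G(N)$ misses fewer than $d/3$ vertices. By Proposition~\ref{prop:kosaraju}, some vertex $v$ lies on all cycles. Put $L_i = \{x : \dist(v, x) = i\}$ for $1 \le i \le m - 1$. The predecessor of $v$ on a cycle is at distance at least $m - 1$ from $v$, so every cycle meets every $L_i$.

A nonempty set with nonzero minor thus contains $v$ and meets every $L_i$. Since $2^t - 1 \le 3^{t-1}$ for integers $t \ge 1$, the number of such sets is at most
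\[
  2^{d - 1 - \sum_i |L_i|} \prod_{i=1}^{m-1} \bigl(2^{|L_i|} - 1\bigr) \le 3^{d-m}.
\]
The sequence $2^{-d}(3^{d-m} + 1)$ is nondecreasing for $d \ge m$. So $A$ has at most $3^{n-m} + 1$ nonzero principal minors, the empty one included.

For $N_{n,m}$ we have $r = 1$, and $n - m$ of the $m$ fibers have size $2$. A nonempty set has no sink exactly when it meets every fiber, and there are $3^{n-m}$ such sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Every out-degree in the digraph of $N_{n,m}$ is at least $r$. By Lemma~\ref{lem:circulant},
\[
  \zeta(n, m) \le \zeta(N_{n,m}) \le \sum_v 2^{n-1-d^+(v)} \le n \, 2^{n-1-r}.
\]
For the lower bound, let $A$ have order $n$ and $m(A) \ge m$. If $m = 2$, then $r = n - 1$, and we have just proved $\zeta(A) \ge n$. Let $k = m - 1 \ge 2$, and take $N$ and $d$ from Theorem~\ref{thm:reduction}. The first bound of Lemma~\ref{lem:nullity} gives $2^{-n}\zeta(A) \ge 2^{-1-r}$. Since $k < d \le n$, we have
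\[
  \frac{n}{d} \le 1 + \frac{n-d}{k} \le 2 \cdot 2^{(n-d)/k}.
\]
As $n/k \le r + 1$, the second bound of Lemma~\ref{lem:nullity} gives
\[
  2^{-n}\zeta(A) \ge b_k' \, d \, 2^{-d/k} \ge \frac{b_k'}{2} \, n \, 2^{-n/k} \ge \frac{b_k'}{2} \, n \, 2^{-1-r}. \qedhere
\]
\end{proof}

It remains to make the examples fully semimonotone. The sign pattern in the next lemma is the two-block pattern of Murthy and Parthasarathy \cite[Theorem~3.4]{MP1995}, which is also used in \cite{Cao2026}.

\begin{lemma}[Change of Signs]\label{lem:signature}
Let $N \in \Nstar$ be entrywise nonpositive, and let $S$ be a diagonal matrix with diagonal entries $\pm 1$. If every cycle of $G(N)$ contains indices $i$ with both signs of $S_{ii}$, then $M = SNS \in \Ezerof$.
\end{lemma}

\begin{proof}
The matrices $M$ and $N$ have the same principal minors. Suppose $M^\beta \notin \Ezero$. Then there are a nonempty set $\gamma$ and a vector $x > 0$ with $(M^\beta)_{\gamma\gamma} x < 0$. So $(M^\beta)_{\gamma\gamma} + D$ is singular for some positive diagonal $D$. By \eqref{eq:tucker}, its determinant is a combination with positive coefficients of the ratios
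\[
  \det N_{\beta \triangle \eta,\, \beta \triangle \eta} / \det N_{\beta\beta}, \qquad \eta \subseteq \gamma.
\]
The ratio for $\eta = \emptyset$ is $1$. If $\beta \not\subseteq \gamma$, no set $\beta \triangle \eta$ is empty and all the ratios are nonnegative, which is impossible. Hence $\beta \subseteq \gamma$, and $(M^\beta)_{\gamma\gamma} = (M_{\gamma\gamma})^\beta$.

Undoing the pivot gives $w = M_{\gamma\gamma} z$ with $z_i > 0 > w_i$ on $\gamma \setminus \beta$ and $w_i > 0 > z_i$ on $\beta$. Put
\[
  y = S_{\gamma\gamma} z, \qquad K = \diag(z_i/w_i) \, N_{\gamma\gamma}.
\]
Then $K \ge 0$ and $Ky = y$, and $y$ has no zero entry. Expanding in principal minors gives $\det(I - tK) = 1 - \sum_{\ell \ge 1} p_\ell t^\ell$ with all $p_\ell \ge 0$. So $1$ is the only positive eigenvalue of $K$, and it is simple. By the Perron--Frobenius theorem it is the spectral radius and has a nonnegative eigenvector. Thus all entries of $y$ have the same sign.

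It follows that $S_{ii}$ is constant on $\beta$ and constant on $\gamma \setminus \beta$, so both sets are acyclic. Since $\det N_{\beta\beta} \neq 0$, we get $\beta = \emptyset$. Then $\gamma$ is acyclic and $K$ is nilpotent, contrary to $Ky = y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semimonotone}]
Let $k = m - 1$. Since $k_+$ is even, there are signs $\theta_\ell$, $\ell \in \Z_m$, with $-\theta_\ell \theta_{\ell+1} = s_\ell$. They are not all equal, because $k_+ > 0$. As $m \ge 3$, one sign occurs at least twice. After a cyclic relabeling, which a simultaneous permutation undoes at the end, we may therefore assume that both signs occur among $\theta_1, \dots, \theta_k$.

Take the cycle $x_0, \dots, x_k$ from the proof of Lemma~\ref{lem:circulant}, and obtain $N$ from $N_{n,m}$ by multiplying row $x_k$ by $1/\epsilon$. This changes neither the digraph nor the sign of any principal minor. The cycle is a shortest one, so it is induced, and all its entries in $N$ equal $-1$.

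Put $S_{ii} = \theta_{\lceil \pi(i)/r \rceil}$, so that $S_{ii} = \theta_\ell$ on $V_\ell$. By Lemma~\ref{lem:circulant}, every cycle contains both signs. Hence $A = SNS \in \Ezerof$ by Lemma~\ref{lem:signature}. Its submatrix on $x_0, \dots, x_k$ is $B$, and $m(A) = m$ and $\zeta(A) = \zeta(N_{n,m})$. The remaining assertions were proved for $N_{n,m}$ above.
\end{proof}

\begin{remark}[The Leading Constant for $m \ge 4$]\label{rem:constant}
When $m - 1$ divides $n - 1$, the upper bound $n \, 2^{n-1-r}$ is exact for $m = 2$ and $m = 3$. For $m = 4$ it is not even asymptotically exact. Let $n = 4(3h + 1)$ with $h \ge 1$, so that $r = 4h + 1$. Apply Lemma~\ref{lem:circulant} with $k = 3$, with $h$ in place of $r$, and with all fibers of size $4$. The out-degrees in each fiber are $4h, \dots, 4h + 3$, and therefore
\[
  \zeta(n, 4) \le \frac{n}{4} \sum_{t=0}^{3} 2^{n-1-4h-t} = \frac{15}{16} \, n \, 2^{n-1-r}.
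\]
The frame-counting argument loses constant factors, and it does not determine the leading constant for any fixed $m \ge 4$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{All1985}
E.~W.~Allender,
\emph{On the number of cycles possible in digraphs with large girth},
Discrete Appl.\ Math.\ \textbf{10} (1985), 211--225.

\bibitem{BCW1970}
M.~Behzad, G.~Chartrand, and C.~E.~Wall,
\emph{On minimal regular digraphs with given girth},
Fund.\ Math.\ \textbf{69} (1970), 227--231.

\bibitem{CH1978}
L.~Caccetta and R.~H\"aggkvist,
\emph{On minimal digraphs with given girth},
Congr.\ Numer.\ \textbf{21} (1978), 181--187.

\bibitem{Cao2026}
S.~Cao,
\emph{On Stone's conjecture for fully semimonotone $Q_0$-matrices: signed Hamiltonian cycles, support restrictions, and the bound $m(A) \le n - 3$},
arXiv:2611.38511.

\bibitem{CS1983}
V.~Chv\'atal and E.~Szemer\'edi,
\emph{Short cycles in directed graphs},
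J.\ Combin.\ Theory Ser.\ B \textbf{35} (1983), 323--327.

\bibitem{CPS2009}
R.~W.~Cottle, J.-S.~Pang, and R.~E.~Stone,
\emph{The Linear Complementarity Problem},
Classics in Applied Mathematics, Vol.~60, SIAM, Philadelphia, 2009.

\bibitem{Bip2026}
\emph{Directed girth in bipartite digraphs},
preprint, arXiv:2612.37087.

\bibitem{Ghosh2026}
S.~Ghosh,
\emph{Sign propagation of principal minors in fully semimonotone matrices and Stone's conjecture},
arXiv:2608.22829.

\bibitem{Ham1981}
Y.~O.~Hamidoune,
\emph{An application of connectivity theory in graphs to factorizations of elements in groups},
European J.\ Combin.\ \textbf{2} (1981), 349--355.

\bibitem{Harper1964}
L.~H.~Harper,
\emph{Optimal assignments of numbers to vertices},
J.\ Soc.\ Indust.\ Appl.\ Math.\ \textbf{12} (1964), 131--135.

\bibitem{Hart1976}
S.~Hart,
\emph{A note on the edges of the $n$-cube},
Discrete Math.\ \textbf{14} (1976), 157--163.

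\bibitem{Kos1977}
S.~R.~Kosaraju,
\emph{On independent circuits of a digraph},
J.\ Graph Theory \textbf{1} (1977), 379--382.

\bibitem{ME2026}
S.~M.~Miri and S.~Effati,
\emph{A proof of Stone's conjecture on fully semimonotone matrices},
arXiv:2612.48030.

\bibitem{MP1995}
G.~S.~R.~Murthy and T.~Parthasarathy,
\emph{Some properties of fully semimonotone, $Q_0$-matrices},
SIAM J.\ Matrix Anal.\ Appl.\ \textbf{16} (1995), 1268--1286.

\bibitem{Stone1981}
R.~E.~Stone,
\emph{Geometric Aspects of the Linear Complementarity Problem},
Ph.D.\ Thesis, Stanford University, 1981.

\end{thebibliography}
\end{document}
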